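\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vvec}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Hb}{\mathcal{H}_\beta}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}
\newcommand{\sg}{\boldsymbol{\sigma}}

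\title{Entangled Kernel Learning -- Generalization without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Rademacher complexity and generalization bounds of Huusari and Kadri for entangled kernel learning. Their hypothesis class, a union over all learnable kernels, is exactly a Frobenius ball of linear maps. Each bound then reduces to computing the variance of a sum of independent vectors, followed, for the generalization bound, by one use of McDiarmid's inequality. The proof needs no block kernel matrices, no symmetrization and no contraction inequality. It also removes the dependence of the generalization bound on the number of outputs. The published confidence term has a factor $M$ where the range $M^2$ of the loss is needed, and we show by an example that this must be corrected.
\end{abstract}

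\section{Introduction}

Many prediction problems ask for several related outputs at once. Operator-valued kernels extend kernel methods to such problems \citep{micchelli2005}, and since a good kernel is rarely known beforehand, it is often learned from the data. Most methods learn separable kernels, which treat inputs and outputs independently, or sums of them. \citet{huusari2021} introduced \emph{entangled} kernels, which couple inputs and outputs, together with an algorithm for learning them, EKL.

The guarantee they prove for EKL is the result we treat as their main theorem. It bounds the Rademacher complexity of the hypothesis class by $\beta\sqrt{\kappa p/n}$, and derives from this a bound on the risk under the square loss. Here $n$ is the sample size, $p$ is the number of outputs, $\beta$ bounds the norm of the predictor and $\kappa$ bounds the scalar-valued kernel. Their proof carries the supremum over kernels through a chain of trace inequalities, and then calls on the Rademacher risk bound of \citet{bartlett2002} and the vector-contraction inequality of \citet{maurer2016}.

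This paper shows that these steps can be avoided. Its contributions are the following.
\begin{itemize}
\item We identify the hypothesis class of EKL as a Frobenius ball (Lemma~\ref{le:ball}). The supremum over kernels disappears, and the Rademacher bound follows in one display, with the same constant (Theorem~\ref{th:rad}).
\item We prove the generalization bound by expanding the square in the loss. The only result quoted is McDiarmid's inequality, on which the earlier proof also depends. The complexity term improves by a factor of at least $2\sqrt p$ (Theorem~\ref{th:gen}).
\item We recover the published form of the generalization bound (Corollary~\ref{co:gen}). Its confidence term is printed with the coefficient $3M$, where $M$ bounds the prediction error. We prove it as printed for $M\le3$, and with $3M^2$ for all $M$. The printed version is false for large $M$ (Example~\ref{ex:M}).
\end{itemize}

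Section~\ref{sec:back} recalls entangled kernels and the class to be analyzed. Section~\ref{sec:prev} describes the known proof and the earlier ideas that we use. The results are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. Proofs not given in the text appear in full in the appendices.

\subsection{Notation}

Inputs lie in a space $\X$ and outputs in $\R^p$. We fix a measurable feature map $\phi:\X\to\KK$, where $\KK$ is a real separable Hilbert space of dimension $N$, $1\le N\le\infty$. Its kernel is $k(\x,\z)=\langle\phi(\x),\phi(\z)\rangle$, and $\mathbf K=[k(\x_i,\x_j)]_{i,j=1}^n$. If approximate features are used, $\phi$ and $k$ refer to the approximation, as they do in the proof of \citet[Appendix~B]{huusari2021}.

A star denotes the adjoint, and for vectors $a,b$ we write $ab^*$ for the operator $h\mapsto\langle b,h\rangle a$. The Frobenius (Hilbert--Schmidt) inner product and norm satisfy
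\begin{equation}\label{eq:F}
\langle\A,ab^*\rangle_F=\langle a,\A b\rangle,\qquad
\|ab^*\|_F=\|a\|\,\|b\|,\qquad
\|\A^*\A\|_F\le\|\A\|_F^2 .
\end{equation}

\section{Background}\label{sec:back}

This section collects the definitions that we need from \citet{huusari2021}.

\subsection{Entangled Kernels}

Let $\{e_l\}$ be an orthonormal basis of $\KK$, and define $\mathbf E_l:\R^p\otimes\KK\to\R^p$ by $\mathbf E_l(\y\otimes h)=\langle e_l,h\rangle\y$. The partial trace of a trace-class operator $\A$ on $\R^p\otimes\KK$ is $\tr_\KK\A=\sum_l\mathbf E_l\A\mathbf E_l^*$.

\begin{definition}[Entangled kernel]
Given a positive semi-definite $\T\in\R^{p\times p}$ and a bounded operator $\bU$ on $\R^p\otimes\KK$, put
\begin{equation}\label{eq:ent}
K(\x,\z)=\tr_\KK\Big(\bU\big(\T\otimes\phi(\x)\phi(\z)^*\big)\bU^*\Big).
\end{equation}
The kernel $K$ is called entangled when $\bU$ is not a tensor product of operators on $\R^p$ and $\KK$.
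\end{definition}

\begin{theorem}[Choi--Kraus representation; \citealp{huusari2021}]\label{th:kraus}
For every kernel of the form \eqref{eq:ent} there are $r\le pN$ bounded operators $\M_j:\KK\to\R^p$ (countably many if $N=\infty$) such that
\begin{equation}\label{eq:kraus}
K(\x,\z)=\sum_{j=1}^r\M_j\phi(\x)\phi(\z)^*\M_j^* .
\end{equation}
In particular, $K$ is a positive semi-definite kernel.
\end{theorem}

This theorem explains how EKL parametrizes its kernels, but our bounds do not rely on it. For completeness, Appendix~\ref{app:kraus} proves it by writing down the operators $\M_j$. That computation is the textbook one \citep[Section~8.2.3]{nielsen2000}, and we claim no novelty for it.

\subsection{Learning with Entangled Kernels}

Fix $1\le r\le\infty$. EKL learns the operators in \eqref{eq:kraus}, stored as the columns of $\Q=[\vvec(\M_1),\vvec(\M_2),\dots]$, under the constraint
\[
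\|\Q\|_F^2=\sum_{j=1}^r\|\M_j\|_F^2=1 .
\]
Non-separability is not imposed during learning. The kernel \eqref{eq:kraus} factors as $\Gamma_\Q(\x)^*\Gamma_\Q(\z)$, where
\begin{equation}\label{eq:gamma}
\Gamma_\Q(\x)^*u=\sum_{j=1}^r u_j\M_j\phi(\x),\qquad u\in\R^r\quad(u\in\ell_2\text{ if }r=\infty).
\end{equation}

\begin{definition}[Hypothesis class and Rademacher complexity]
For $\beta>0$, let
\[
\Hb=\big\{\x\mapsto\Gamma_\Q(\x)^*u\ :\ \|\Q\|_F=1,\ \|u\|\le\beta\big\}.
\]
For inputs $\x_1,\dots,\x_n$ and independent vectors $\sg_1,\dots,\sg_n$ uniform on $\{-1,1\}^p$, let
\[
\Rad(\Hb)=\frac1n\,\E\sup_{f\in\Hb}\sum_{i=1}^n\langle\sg_i,f(\x_i)\rangle .
\]
\end{definition}

Any other feature map $\Gamma$ of the same kernel, such as the one into its reproducing kernel Hilbert space, gives the same class. Indeed, the function $\Gamma(\cdot)^*u$ depends only on the projection of $u$ onto the closed span of the vectors $\Gamma(\x)\y$. The map $\Gamma(\x)\y\mapsto\Gamma_\Q(\x)\y$ preserves inner products, so it extends to an isometry between the two closed spans.

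For an i.i.d.\ sample $(\x_i,\y_i)_{i=1}^n$ distributed as $(\x,\y)$, the risk and the empirical risk are
\[
R(f)=\E\|f(\x)-\y\|^2,\qquad \hat R(f)=\frac1n\sum_{i=1}^n\|f(\x_i)-\y_i\|^2 .
\]

\section{Bounding the Error of Kernel Learning}\label{sec:prev}

We first describe the existing analysis of EKL, and then the work on other classes from which our argument borrows.

\subsection{Known Bounds for Learned Operator-valued Kernels}

\citet{sindhwani2013} bound the Rademacher complexity for a fixed matrix-valued kernel and for combinations from a dictionary. \citet{huusari2018} treat a multi-view kernel with a learned metric. The only proof we know for $\Hb$ is that of \citet[Appendices~B and~C]{huusari2021}, which has three parts.

The first part maximizes over $u$, leaving a quadratic form in the $np\times np$ kernel matrix, and then separates $\Q$ from the data by trace inequalities involving $\tr((\Q\Q^\top)^2)^{1/4}$. The second passes from predictors to losses by the inequality of \citet{maurer2016}, whose proof is an induction over the sample and whose constant comes from the sharp Khintchine inequality. The third applies the Rademacher risk bound, which rests on symmetrization and two uses of McDiarmid's inequality.

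In our proof, Lemma~\ref{le:ball} replaces the matrix computations of the first part. The second part is not needed. Of the third, a single use of McDiarmid's inequality remains.

\subsection{Known Techniques for Linear Classes}

It is a familiar idea that optimizing over a trace-constrained matrix induces a norm on the predictor. In multi-task feature learning this gives the trace norm \citep{argyriou2008}; see \citet{mohammadigohari2026} for a recent use in Rademacher bounds. Lemma~\ref{le:ball} is an elementary instance of the same idea. Once the class is known to be a Frobenius ball, its complexity is a standard computation, found for example in \citet[Section~4.2]{maurer2016}. We reproduce it in full.

Expanding the square to control a uniform deviation by empirical moments is also classical; \citet[Chapter~4]{bach2024} presents it for scalar least squares. Concentration of empirical moments in Hilbert space underlies the analysis of vector-valued ridge regression by \citet{caponnetto2007}. The pairing of a variance computation with McDiarmid's inequality appears in \citet[Chapter~4]{shawe2004}. Our contribution is the reduction of EKL to these elementary arguments, in a form that needs only the original assumptions and loses nothing in the constants.

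\section{Generalization of Entangled Kernel Learning}\label{sec:main}

We begin by eliminating the kernel from the hypothesis class. The bounds come next, followed by two examples that show their limits.

\subsection{The Hypothesis Class}

\begin{lemma}[The EKL class is a Frobenius ball]\label{le:ball}
For every $1\le r\le\infty$,
\[
\Hb=\big\{\x\mapsto\W\phi(\x)\ :\ \W:\KK\to\R^p,\ \|\W\|_F\le\beta\big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gamma}, a member of $\Hb$ is $\W\phi(\cdot)$ with $\W=\sum_ju_j\M_j$, and
\[
\|\W\|_F\le\sum_j|u_j|\,\|\M_j\|_F\le\|u\|\,\|\Q\|_F\le\beta .
\]
Conversely, any $\W$ in the ball equals $u_1\M_1$ with $\|\M_1\|_F=1$ and $0\le u_1\le\beta$. Set all other $u_j$ and $\M_j$ to zero.
\end{proof}

\subsection{Rademacher and Generalization Bounds}

By Lemma~\ref{le:ball}, the Rademacher sum is a linear function of $\W$, so its supremum is the norm of a sum of independent vectors. This gives the bound of \citet[Section~5.2]{huusari2021}.

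\begin{theorem}[Rademacher bound]\label{th:rad}
If $k(\x,\x)\le\kappa$ for all $\x\in\X$, then for all inputs $\x_1,\dots,\x_n$,
\[
\Rad(\Hb)\le\frac\beta n\sqrt{p\tr\mathbf K}\le\beta\sqrt{\frac{\kappa p}{n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rad}. Up to a term that does not involve $\W$, the square loss is also linear, now in the pair $(\W^*\W,\W)$. The same reasoning therefore applies directly to the risk.

\begin{theorem}[Generalization bound independent of $p$]\label{th:gen}
Suppose that $k(\x,\x)\le\kappa$ for all $\x\in\X$. Suppose also that, on a set of pairs $(\x,\y)$ of probability one, $\|f(\x)-\y\|\le M$ for every $f\in\Hb$, where $M>0$. Put $B=\min\{M^2,\,2M\beta\sqrt\kappa\}$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\Hb$ satisfies
\[
R(f)\le\hat R(f)+B\sqrt{\frac2n}+M^2\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
\end{theorem}

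The proof is in Appendix~\ref{app:gen}. \citet{huusari2021} assume $\|f(\x)-\y\|\le M$ for all inputs and labels, which implies our assumption. Their form of the bound is an immediate consequence.

\begin{corollary}[Generalization bound in the published form]\label{co:gen}
Under the assumptions of Theorem~\ref{th:gen}, let $C\ge M^2$. With probability larger than $1-\delta$, every $f\in\Hb$ satisfies
\begin{equation}\label{eq:pub}
R(f)\le\hat R(f)+4\sqrt2\,M\sqrt{\frac{\beta^2\kappa p}{n}}+C\sqrt{\frac{\log(2/\delta)}{2n}} .
\end{equation}
In particular, one may take $C=3M^2$ for every $M$, and $C=3M$ when $M\le3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:gen} with $\delta/2$, and use $B\sqrt{2/n}\le2\sqrt2\,M\sqrt{\beta^2\kappa/n}$.
\end{proof}

The published statement has $C=3M$ for all $M$. It is obtained by applying a theorem about $[0,M]$-valued functions to a loss with values in $[0,M^2]$, so what that argument establishes is $C=3M^2$. No other argument can give the printed coefficient in general.

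\begin{example}[The coefficient $3M$ fails for large $M$]\label{ex:M}
Fix any $n$. Take $p=1$, $\phi\equiv1$ and $\beta=\kappa=1$, so that $\Hb$ consists of the constants in $[-1,1]$. Let $M>1$, and let the label be $0$ or $M-1$ with equal probability. Then $|f(\x)-y|\le M$ always holds.

Let $J$ be the number of nonzero labels in the sample. Its law is symmetric about $n/2$, and $\mathbb P(J=n/2)\le1/2$, so $J<n/2$ with probability at least $1/4$. On this event the function $f=0$ has
\[
R(0)-\hat R(0)=(M-1)^2\Big(\frac12-\frac Jn\Big)\ge\frac{(M-1)^2}{2n}.
\]
With $C=3M$ and $\delta=1/5$, the gap allowed by \eqref{eq:pub} is linear in $M$. For large $M$, the inequality therefore fails with probability at least $1/4>\delta$.
\end{example}

\begin{example}[Equality in the Rademacher bound]
Let $\phi(\x_1),\dots,\phi(\x_n)$ be orthogonal, each of squared norm $\kappa$. Then $\|\sum_i\sg_i\phi(\x_i)^*\|_F^2=np\kappa$ for every choice of signs, and \eqref{eq:rad} below gives $\Rad(\Hb)=\beta\sqrt{\kappa p/n}$. Thus the factor $\sqrt p$ cannot be removed from Theorem~\ref{th:rad}. Theorem~\ref{th:gen} avoids it by not passing through $\Rad(\Hb)$.
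\end{example}

\section{Conclusion}\label{sec:concl}

The guarantees for EKL follow from a description of its hypothesis class, the additivity of variance and McDiarmid's inequality. The description also shows what these guarantees measure. The Frobenius ball of Lemma~\ref{le:ball} is the ball of radius $\beta$ for the separable kernel $k(\x,\z)\mathbf I_p$, whatever the Kraus rank. A bound that is uniform over $\Hb$ therefore cannot distinguish entangled kernels from this separable one. An account of the empirical advantage of EKL will have to use the way in which the algorithm selects its kernel.

\appendix

\section{Proof of Theorem~\ref{th:kraus} (Choi--Kraus representation)}\label{app:kraus}

Write $\T=\sum_{s=1}^p\mathbf t_s\mathbf t_s^*$ and define $\M_{sl}h=\mathbf E_l\bU(\mathbf t_s\otimes h)$. Since
\[
\T\otimes\phi(\x)\phi(\z)^*=\sum_s\big(\mathbf t_s\otimes\phi(\x)\big)\big(\mathbf t_s\otimes\phi(\z)\big)^*,
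\]
the definition of the partial trace gives $K(\x,\z)=\sum_{s,l}(\M_{sl}\phi(\x))(\M_{sl}\phi(\z))^*$. This is \eqref{eq:kraus} with $j=(s,l)$. The series converges absolutely by the Cauchy--Schwarz inequality, because $\sum_l\|\mathbf E_lw\|^2=\|w\|^2$ for every $w$. Finally, \eqref{eq:kraus} shows that $K(\x,\z)^*=K(\z,\x)$ and
\[
\sum_{i,i'}\langle\y_i,K(\x_i,\x_{i'})\y_{i'}\rangle=\sum_j\Big(\sum_i\langle\y_i,\M_j\phi(\x_i)\rangle\Big)^2\ge0 .
\]
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:rad} (Rademacher bound)}\label{app:rad}

Both bounds use the following fact. If $\zeta_1,\dots,\zeta_n$ are independent, centered, square-integrable random vectors in a separable Hilbert space, then
\begin{equation}\label{eq:var}
\E\Big\|\sum_i\zeta_i\Big\|\le\Big(\E\Big\|\sum_i\zeta_i\Big\|^2\Big)^{1/2}=\Big(\sum_i\E\|\zeta_i\|^2\Big)^{1/2},
\end{equation}
by Jensen's inequality and because $\E\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$.

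\paragraph{Proof of Theorem~\ref{th:rad}}
The operators $\zeta_i=\sg_i\phi(\x_i)^*$ are independent and centered, and $\|\zeta_i\|_F^2=p\,k(\x_i,\x_i)$. By Lemma~\ref{le:ball}, \eqref{eq:F} and \eqref{eq:var},
\begin{equation}\label{eq:rad}
n\Rad(\Hb)=\E\sup_{\|\W\|_F\le\beta}\Big\langle\W,\sum_i\zeta_i\Big\rangle_F
=\beta\,\E\Big\|\sum_i\zeta_i\Big\|_F
\le\beta\sqrt{p\tr\mathbf K}\le\beta\sqrt{np\kappa}.
\end{equation}
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:gen} (Generalization bound)}\label{app:gen}

We use the bounded differences inequality in the following form.

\begin{theorem}[\citealp{mcdiarmid1989}]\label{th:mcd}
Let $\Psi$ be a measurable real function of $n$ independent random variables. Suppose that changing any one argument changes $\Psi$ by at most $c$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Psi\le\E\Psi+c\sqrt{\tfrac n2\log(1/\delta)} .
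\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{th:gen}}
We work on the set of probability one given in the assumption. Write $a=\beta\phi(\x)$, so that $\|a\|\le\beta\sqrt\kappa$. By Lemma~\ref{le:ball}, the members of $\Hb$ are the functions $f(\x)=\V a$ with $\|\V\|_F\le1$.

As $\V$ varies, $\V a$ reaches every point $\mathbf v$ of the ball of radius $\|a\|$ about the origin of $\R^p$: for $a\ne0$, take $\V=\mathbf va^*/\|a\|^2$. The point of this ball farthest from $\y$ is at distance $\|a\|+\|\y\|$, and hence
\begin{equation}\label{eq:ay}
\|a\|+\|\y\|\le M .
\end{equation}

Now expand the square. By \eqref{eq:F},
\[
\|\V a-\y\|^2=\langle\theta,\xi\rangle+\|\y\|^2,\qquad
\theta=(\V^*\V,\,-\V),\quad \xi=(aa^*,\,2\y a^*),
\]
where the inner product of two pairs is the sum of the Frobenius inner products of their components. The vector $\theta$ depends only on $\V$, and $\xi$ depends only on $(\x,\y)$. By \eqref{eq:F} and \eqref{eq:ay},
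\[
\|\theta\|\le\sqrt2,\qquad
\|\xi\|\le\|a\|^2+2\|a\|\,\|\y\|\le\min\{M^2,\,2M\|a\|\}\le B .
\]

Let $\Psi=\sup_{f\in\Hb}\big(R(f)-\hat R(f)\big)$. It is measurable, since by continuity the supremum can be restricted to a countable dense set of operators $\V$. If $\xi_i$ is the value of $\xi$ at $(\x_i,\y_i)$, the Cauchy--Schwarz inequality gives
\[
\Psi\le\frac{\sqrt2}{n}\Big\|\sum_i(\E\xi-\xi_i)\Big\|+\frac1n\sum_i\big(\E\|\y\|^2-\|\y_i\|^2\big).
\]
The last sum has mean zero, and $\E\|\xi-\E\xi\|^2\le\E\|\xi\|^2\le B^2$. So \eqref{eq:var} yields $\E\Psi\le B\sqrt{2/n}$.

Every loss lies in $[0,M^2]$, so changing one sample point changes $\Psi$ by at most $M^2/n$. Theorem~\ref{th:mcd} with $c=M^2/n$ gives the stated bound. \hfill$\blacksquare$

\end{document}
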